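# Power of Random Learning Rate: Exact Gibbs Stationary Distribution for Plain Gradient Descent in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent in which the learning rate is the only random quantity. There is no momentum and no additive noise, so each update is confined to one ray. For a generic smooth dissipative loss on $\mathbb R^d$, we construct a state-dependent distribution of the learning rate under which the Gibbs distribution is exactly stationary. The convergence is exponential, at a rate that does not depend on the temperature. Every density bounded below by a multiple of a Gaussian can also be made the limit, even with mini-batch gradients. These constructions use global knowledge of the loss. We therefore also analyze an explicit rule that uses one gradient and one loss value per step. Its stationary distribution concentrates on the global minimum and is reached in time subexponential in the inverse temperature. Finally, we show that exact Gibbs sampling through the learning rate must be exponentially slow in the dimension, even for well-conditioned quadratics. The main technique is to transport the Gibbs distribution to an independent copy of itself along gradient descent paths, with bounded congestion.

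## 1 Introduction

Gradient descent (GD) and its stochastic version (SGD) are the basic optimization methods of machine learning. On a non-convex loss they may stop at a poor local minimum, and global guarantees usually rely on added noise. Stochastic gradient Langevin dynamics (SGLD) adds a Gaussian vector to each update. Its parameter approximately follows the Gibbs distribution, which concentrates on the global minima at low temperature (Welling & Teh, 2011; Raginsky et al., 2017).

This argument needs noise in every direction, whereas the noise of SGD is often degenerate. Yoshida et al. (2025) asked whether a random learning rate can take its place. They introduced Poisson SGD, which combines a random learning rate with a velocity that is reflected in the gradient.

Two issues remain after their work. First, Poisson SGD moves along its velocity, so it does not isolate the effect of the learning rate. Second, their Theorem 1 bounds the distance to a Gibbs-like distribution after $K$ steps by $4\sqrt d K\varepsilon+W\kappa^K$. Here $\varepsilon$ bounds the mean step length, $W$ is the diameter of the parameter space, and $\kappa<1$ depends on $\varepsilon$ and the temperature in an unspecified way. The first term grows with $K$, so the bound does not give convergence of a fixed algorithm.

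We remove the velocity and consider the most degenerate form of the problem:

> *Can a random learning rate alone give plain gradient descent a prescribed stationary distribution, and how fast can that distribution be reached?*

A negative answer would be natural. Short steps always decrease the loss, and a step generally cannot be undone by another step, so the Metropolis–Hastings construction does not apply. Moreover, one scalar has to control $d$ coordinates.

### 1.1 Our Contribution

We give a positive answer for generic losses and identify its limits.

1. **Exact Gibbs distribution.** A nonnegative random learning rate, whose law depends only on the current parameter, makes the Gibbs distribution exactly stationary. The $\chi^2$-divergence contracts at a rate independent of the inverse temperature $\beta$ (Theorem 1).
2. **Arbitrary form.** Any density bounded below by a multiple of a Gaussian can be made the limit of GD or of mini-batch SGD, with any batch size (Theorem 2).
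3. **Explicit algorithm.** A simple rule with no global knowledge of the loss converges globally from every non-critical initial point. Its mixing time is $e^{o(\beta)}$ (Theorem 3).
4. **Lower bounds.** For every rule that preserves the Gibbs distribution, the low-temperature rate is limited by a solid angle determined by the loss. The rate is exponentially small in $d$ for some quadratics of condition number at most five (Theorem 5).

Theorems 1 and 2 describe what a learning rate can express. They do not provide efficient samplers.

### 1.2 Related Work

When there is a non-global local minimum, the spectral gap of the Langevin diffusion decays exponentially in $\beta$ (Holley et al., 1989). Piecewise deterministic samplers preserve the Gibbs distribution by means of an auxiliary velocity (Bouchard-Côté et al., 2018). Bierkens et al. (2019) proved ergodicity of the zigzag process through a deterministic reachability problem, and our proof of Theorem 3 has the same general form. Kong & Tao (2020) obtained approximately Gibbs statistics for deterministic GD, using fine oscillations of the loss as the source of noise.

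Random learning rates were studied for neural networks by Blier et al. (2019) and Musso (2020), and for convex acceleration by Kalousek (2017) and Altschuler & Parrilo (2024). For non-convex losses, results on learning rate schedules concern saddle avoidance (Muşat & Boumal, 2026) or the time to reach a stationary point (He & Jiang, 2026). Sumi (2021) showed that a random complex relaxation parameter makes Newton's method find a root of a polynomial in one variable almost surely. Our explicit rule resembles the method of Romeijn & Smith (1994), which draws a fresh random direction at each step. To our knowledge, no earlier result prescribes the stationary distribution of plain GD on a general non-convex loss.

On a quadratic, a sequence of steps acts as a polynomial of the Hessian (see Agarwal et al., 2021). Reachability for such bilinear iterations was studied by Jordan (2008) and Tie et al. (2010), and our Lemma 9 is an elementary statement of that kind. Bounding conductance by a flow is due to Sinclair (1992), and Chen et al. (1999) used flows to design Markov chains. Our contribution is to construct such a flow from gradient steps, with congestion bounded uniformly in $\beta$.

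### 1.3 Notation

$B(p,r)$ is an open Euclidean ball, and $\mathrm{Leb}$ is Lebesgue measure. We identify an absolutely continuous measure with its density. We write $\|\mu-\pi\|_{\rm TV}=\sup_A|\mu(A)-\pi(A)|$ and $\chi^2(\mu\|\pi)=\int(d\mu/d\pi-1)^2d\pi$. Positive constants $c,C$ may change from line to line. They may depend on the loss, and hence on $d$, but never on $\beta$. We write $a\asymp b$ when $cb\le a\le Cb$.

## 2 Preliminary

### 2.1 Problem Setup: Empirical Risk Minimization

Given samples $z_1,\dots,z_n$, let
$$L(\theta)=\frac1n\sum_{i=1}^n\ell(z_i;\theta),\qquad\theta\in\mathbb R^d,$$
where $\ell$ includes any regularizer. For a mini-batch $I$, let $L_I$ be the corresponding average. We write $L^*=\min L$ and $\mathcal C=\{\theta:\nabla L(\theta)=0\}$. The Gibbs distribution is $\pi_\beta\propto e^{-\beta L}$, with $\beta\ge1$.

### 2.2 Gradient Descent with a Random Learning Rate

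Let $\varphi_\eta(\theta)=\theta-\eta\nabla L(\theta)$.

**Definition 1 (Learning rate rule).** A *rule* is a Markov kernel $\rho$ from $\mathbb R^d$ to $[0,\infty)$. GD with rule $\rho$ is the Markov chain
$$\theta_k=\theta_{k-1}-\eta_k\nabla L(\theta_{k-1}),\qquad \eta_k\sim\rho(\theta_{k-1},\cdot).\tag{1}$$
We denote its transition kernel by $P$ and the law of $\theta_K$ by $\mu_K$.

The value $\eta_k=0$ plays the role of a rejection in a Metropolis algorithm.

**Remark 1 (Degeneracy).** Given $\theta_{k-1}$, the next parameter lies on a fixed ray. A rule has no memory and cannot change the direction of that ray.

## 3 Our GD Variant: Filtered GD

We first describe the explicit rule. It proposes a random step length and discards the step if the loss increases too much.

**Algorithm 1 (Filtered GD).** Choose $\theta_0\notin\mathcal C$, $\beta\ge1$ and a ceiling $\bar L>L(\theta_0)$. For $k=1,\dots,K$:

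1. Draw independent $t_k,E_k\sim\mathrm{Exp}(1)$, and put $\eta=t_k/\|\nabla L(\theta_{k-1})\|$.
2. Set $\eta_k=\eta$ if $L(\varphi_\eta(\theta_{k-1}))\le\min\{\bar L,\ L(\theta_{k-1})+E_k/\beta\}$. Otherwise set $\eta_k=0$.
3. Set $\theta_k=\varphi_{\eta_k}(\theta_{k-1})$.

When $\mathcal C$ is finite, the iterates almost surely remain in $X=\{L\le\bar L\}\setminus\mathcal C$. The proposal is not symmetric, so the filter does not in general produce the Gibbs distribution. The rules that do are constructed in Section 5.

## 4 Convergence Theory

### 4.1 Stationary Distribution

#### 4.1.1 Assumption

The first assumption consists of the smoothness and dissipativity conditions customary for SGLD.

**Assumption 1 (Loss function).** $L$ is $C^2$, and there are $c_1,c_2,c_3>0$ such that, for all $\theta$,
$$\|\nabla^2L(\theta)\|\le c_1,\qquad\langle\theta,\nabla L(\theta)\rangle\ge c_2\|\theta\|^2-c_3.$$

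**Assumption 2 (Genericity).** The Hessian is invertible at every critical point and has $d$ distinct eigenvalues at every local minimizer. The global minimizer $\theta^*$ is unique.

Every $C^2$ function with bounded gradient and Hessian satisfies both assumptions after almost any coordinatewise weight decay and linear term are added, however small (Proposition 6).

#### 4.1.2 Statement of Convergence

**Theorem 1 (Exact Gibbs stationary distribution).** *Suppose Assumptions 1 and 2 hold. There is $\kappa\in(0,1)$, depending only on $L$, such that for every $\beta\ge1$ some rule $\rho_\beta$ has the following properties.*

*(i) The Gibbs distribution $\pi_\beta$ is stationary for (1).*

*(ii) For every initial density $\mu_0$ and every $K$,*
$$\chi^2(\mu_K\|\pi_\beta)\le\kappa^K\chi^2(\mu_0\|\pi_\beta).\tag{2}$$

*(iii) For almost every deterministic initial point, $\|\mu_K-\pi_\beta\|_{\rm TV}\to0$.*

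There is no discretization error. The exceptional set in (iii) is unavoidable, since GD cannot leave a critical point.

**Remark 2 (Comparison with SGLD).** If $\mu_0$ is uniform on a fixed ball, then $\chi^2(\mu_0\|\pi_\beta)\le e^{C\beta}$. Hence $O(\beta+\log(1/\delta))$ steps give accuracy $\delta$, whereas the Langevin diffusion needs time exponential in $\beta$ to leave a non-global well. The difference comes from long steps that pass over barriers. Unlike SGLD, the rule $\rho_\beta$ is built from global information, including the locations of the critical points.

The stationary distribution need not be related to the loss at all.

**Theorem 2 (Arbitrary stationary distribution of SGD).** *Let $I_1,I_2,\dots$ be i.i.d. mini-batches of any fixed size, and suppose every $L_I$ satisfies Assumptions 1 and 2. Let $\pi$ be a probability density with $\pi(\theta)\ge ce^{-C\|\theta\|^2}$ for some $c,C>0$. Then there are rules $\rho_I$ such that*
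$$\theta_k=\theta_{k-1}-\eta_k\nabla L_{I_k}(\theta_{k-1}),\qquad\eta_k\sim\rho_{I_k}(\theta_{k-1},\cdot),$$
*has stationary distribution $\pi$ and converges to it in total variation from almost every initial point.*

As in Poisson SGD, the learning rate may depend on the sampled batch. Full-batch GD is included. In particular, SGD with batch size one can converge exactly to the Gibbs distribution of the full empirical risk, with no rank condition on the gradient noise.

### 4.2 Global Convergence

We return to Filtered GD. Call a point $\theta$ *cyclic* if $g,Hg,\dots,H^{d-1}g$ span $\mathbb R^d$, where $g=\nabla L(\theta)$ and $H=\nabla^2L(\theta)$.

**Assumption 3.** For every $p\in\mathcal C$ and every unit eigenvector $e$ of $\nabla^2L(p)$, the point $p+te$ is cyclic for some arbitrarily small values of $t>0$.

For $C^3$ losses, this follows from finitely many generic conditions on the second and third derivatives at the critical points (Proposition 7).

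**Theorem 3 (Global convergence of Filtered GD).** *Suppose Assumptions 1–3 hold, and fix $\bar L>L^*$ that is not a critical value. For every $\beta\ge1$, Filtered GD has a unique stationary distribution $\nu_\beta$ on $X$.*

*(i) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $\beta\ge1$, $\theta_0\in X$ and $K$,*
$$\|\mu_K-\nu_\beta\|_{\rm TV}\le2\exp(-c_\varepsilon e^{-\varepsilon\beta}K).$$

*(ii) For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that $\nu_\beta(L>L^*+\delta)\le C_\delta e^{-c_\delta\beta}$.*

*Consequently,*
$$\mathbb E[L(\theta_K)]-L^*\le\delta+(\bar L-L^*)\left(C_\delta e^{-c_\delta\beta}+2\exp(-c_\varepsilon e^{-\varepsilon\beta}K)\right).$$

## 5 Proof Outline

### 5.1 Overview

We prove Theorem 1 in two steps. (I) We allow the learning rate to depend on the entire history, and construct a random GD path between two independent Gibbs samples. (II) We discard the history by averaging over the visits of this path. The resulting rule is stationary because the endpoints have the same law. It mixes because they are independent.

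### 5.2 Design of the Path

A *path* is a finite sequence $\theta_0,\dots,\theta_\tau$, together with positive learning rates such that $\theta_k=\varphi_{\eta_k}(\theta_{k-1})$. The *load* of a random path is the measure
$$\Lambda(A)=\mathbb E\,\#\{0\le k\le\tau:\theta_k\in A\}.$$

**Theorem 4 (Transport with bounded load).** *Under Assumptions 1 and 2, there is $M<\infty$ such that, for every $\beta\ge1$, some random path satisfies*
$$(\theta_0,\theta_\tau)\sim\pi_\beta\otimes\pi_\beta,\qquad\Lambda\le M\pi_\beta.$$

In particular, positive learning rates can steer GD exactly from $x$ to $y$ for almost every pair $(x,y)$.

The difficulty is the load bound, because ordinary GD accumulates mass near critical points. We treat two regions separately.

- Far from $\mathcal C$ on the scale $\beta^{-1/2}$, a short step increases the Gibbs density by more than it compresses volume. Ordinary descent is therefore harmless there.
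- Within distance of order $\beta^{-1/2}$ from a critical point, the Gibbs density is constant up to a bounded factor and the dynamics is nearly linear. We use sequences of steps that expand volume, so the density of the remaining mass decays geometrically.

Near a local minimizer, these sequences also point the gradient in a chosen direction. One long step then carries the parameter to its destination.

### 5.3 From the Path to a Rule

For the path in Theorem 4, define the measure
$$F=\mathbb E\sum_{k=1}^\tau\delta_{(\theta_{k-1},\eta_k)}.$$
Disintegrate it as $F(d\theta,d\eta)=w(\theta)\pi_\beta(d\theta)F(d\eta\mid\theta)$, where $0\le w\le M$. The rule of Theorem 1 is
$$\rho_\beta(\theta,\cdot)=\frac{w(\theta)}{2M}F(\cdot\mid\theta)+\left(1-\frac{w(\theta)}{2M}\right)\delta_0.\tag{3}$$

## 6 Lower Bound Analysis

For a rule $\rho$ that preserves $\pi_\beta$, let $\kappa(\rho)$ be the smallest constant for which (2) holds. For a local minimizer $p$, define its *visibility* by
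$$\omega(p)=\mathbb P\big(L(p-tg)\le L(p)\text{ for some }t>0\big),\qquad g\sim\mathcal N(0,\nabla^2L(p)).$$
This is a weighted solid angle of the set of equally good or better parameters, as seen from $p$.

**Theorem 5 (Limits of random learning rates).** *Let $\rho_\beta$ be any rules that preserve $\pi_\beta$.*

*(i) If $L$ is a positive definite quadratic with a repeated eigenvalue, then $\kappa(\rho_\beta)=1$.*

*(ii) Under Assumptions 1 and 2, every local minimizer $p\ne\theta^*$ satisfies*
$$\limsup_{\beta\to\infty}\,(1-\kappa(\rho_\beta))\le2\omega(p).$$
*If $d\ge2$ and the assumptions hold except that there are several global minimizers, then $\kappa(\rho_\beta)\to1$.*

*(iii) If $L$ is quadratic, with $d/2$ Hessian eigenvalues in $[1,2]$ and $d/2$ in $[4,5]$, then for every $\beta$,*
$$1-\kappa(\rho_\beta)\le64e^{-d/200}.$$

Thus neither the distinct eigenvalues nor the unique global minimizer can be dropped from Theorem 1. Part (ii) also limits the use of global information: in stationarity, the gradient near $p$ is asymptotically Gaussian, whatever the rule knows. Part (iii) shows that efficient exact Gibbs sampling in high dimension needs more than a rule, for example a velocity as in Poisson SGD.

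## 7 Conclusion

For generic losses, a degenerate update direction places almost no restriction on the stationary distribution. A random learning rate alone can produce the Gibbs distribution exactly, at a rate independent of the temperature, and an explicit rule converges globally. The cost of degeneracy appears in the dimension. We have not treated losses with a continuum of minimizers, and we do not know whether the mixing time of Filtered GD is polynomial in $\beta$.

## A Supportive Information

### A.1 Growth Bounds

Under Assumptions 1 and 2, the set $\mathcal C$ is compact and discrete, hence finite. Moreover,
$$\|\nabla L(\theta)\|\ge c\,\mathrm{dist}(\theta,\mathcal C),\qquad c\|\theta-\theta^*\|^2\le L(\theta)-L^*\le\frac{c_1}2\|\theta-\theta^*\|^2.\tag{4}$$
The lower bounds follow from Taylor's formula near the critical points, dissipativity at infinity, and compactness elsewhere. In particular, $\pi_\beta(\theta^*)\asymp\beta^{d/2}$.

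We call $\varphi=\varphi_{1/(2c_1)}$ the *descent step*. It is a $C^1$ diffeomorphism of $\mathbb R^d$ that fixes $\mathcal C$, and
$$\det D\varphi\ge2^{-d},\qquad L(\varphi(\theta))\le L(\theta)-\frac{\|\nabla L(\theta)\|^2}{4c_1}.\tag{5}$$
Its orbits are bounded, and their gradients and step lengths tend to zero. Since $\mathcal C$ is finite, every orbit converges to a critical point.

### A.2 Genericity of the Assumptions

**Proposition 6.** *Let $L_0$ be $C^2$ with bounded gradient and Hessian. For almost every $(a,b)\in(0,\infty)^d\times\mathbb R^d$, the loss*
$$L(\theta)=L_0(\theta)+\frac12\sum_ia_i\theta_i^2-\langle b,\theta\rangle$$
*satisfies Assumptions 1 and 2.*

*Proof.* Assumption 1 is immediate. For fixed $\theta$, consider the determinant of $\nabla^2L_0(\theta)+\mathrm{diag}(a)$ times the discriminant of its characteristic polynomial. This polynomial in $a$ is nonzero when the $a_i$ are large and widely separated. Hence the pairs $(\theta,a)$ at which it vanishes form a null set.

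The image of this set under the $C^1$ map $(\theta,a)\mapsto(a,\nabla L_0(\theta)+\mathrm{diag}(a)\theta)$ is also null. For $(a,b)$ outside the image, every critical point has an invertible Hessian with distinct eigenvalues.

For fixed $a$, the function $b\mapsto-\min L$ is finite and convex, and each global minimizer is a subgradient. A convex function is differentiable almost everywhere, which gives uniqueness. ∎

There are finitely many mini-batches of a given size, so almost every $(a,b)$ works for all of them simultaneously.

**Proposition 7.** *Let $L$ be $C^3$. Suppose that at each critical point $p$ the Hessian has distinct nonzero eigenvalues $\lambda_i$, with orthonormal eigenvectors $e_i$. If $\lambda_i+\lambda_j\ne0$ and $T_{ij}:=\nabla^3L(p)[e_i,e_j,e_j]\ne0$ for all $i\ne j$, then Assumption 3 holds.*

*Proof.* At $p+te_j$, the gradient is
$$g(t)=t\lambda_je_j+\tfrac{t^2}2\nabla^3L(p)[e_j,e_j]+o(t^2).$$
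The unit eigenvectors $e_i(t)\to e_i$ of the Hessian satisfy $\langle e_i(t),e_j\rangle=tT_{ij}/(\lambda_i-\lambda_j)+o(t)$ for $i\ne j$. Thus $\langle g(t),e_j(t)\rangle=t\lambda_j+o(t)$, and
$$\langle g(t),e_i(t)\rangle=t^2T_{ij}\frac{\lambda_i+\lambda_j}{2(\lambda_i-\lambda_j)}+o(t^2)\qquad(i\ne j).$$
For small $t\ne0$, all these components are nonzero and the eigenvalues are distinct. The Vandermonde determinant shows that $p+te_j$ is cyclic. ∎

## B Proof of Theorem 4

Suppose that a path is assigned measurably to almost every point of a set. A measure on that set then *generates* a load. This load is linear and monotone in the measure, and it dominates the measures of both endpoints.

### B.1 Control Near a Critical Point

Fix $p\in\mathcal C$ with Hessian $H$. We use *rescaled coordinates* $\theta=p+ru$, with $u$ expressed in an orthonormal eigenbasis of $H$. A step becomes
$$u\mapsto u-\eta\,\nabla L(p+ru)/r.$$
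As $r\to0$, this map converges to $(I-\eta H)u$ in $C^1$ on bounded sets of $(u,\eta)$.

A *word* is a finite sequence of positive learning rates. Its rescaled map converges in the same sense to $q(H)$, where $q(\lambda)=\prod_j(1-\eta_j\lambda)$. If $q(H)$ is invertible, so is every factor. For small $r$, the word and each of its prefixes are then injective on any given bounded set, with Jacobians close to their limits. They also have inverse branches on any given bounded set, which are $C^1$-close to the linear inverses. Each construction below uses finitely many words, chosen before $r$.

**Lemma 9 (Interpolation).** *Let $0<\lambda_1<\dots<\lambda_k$, and let $y_1,\dots,y_k$ be nonzero reals. Some word satisfies $q(\lambda_i)=y_i$ for every $i$. It can be chosen so that $q$ is arbitrarily large at finitely many given negative numbers.*

*Proof.* Consider the map
$$G(\eta_1,\dots,\eta_k)=\Big(\prod_{j=1}^k(1-\eta_j\lambda_i)\Big)_{i\le k}.$$
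It vanishes at $\eta_j=1/\lambda_j$. Its derivative there is diagonal, with nonzero entries $-\lambda_i\prod_{j\ne i}(1-\lambda_i/\lambda_j)$. Hence $G((0,\infty)^k)$ contains a neighborhood of zero.

Put $\eta_0=3/\lambda_1$, so that $|1-\eta_0\lambda_i|\ge2$. For large $N$, the vector $(y_i/(1-\eta_0\lambda_i)^N)_i$ equals $G(\eta)$ for some positive $\eta$. Append $N$ copies of $\eta_0$ to $\eta$. The resulting word has the required values, and $q(\lambda)\ge(1+\eta_0|\lambda|)^N$ for $\lambda<0$. ∎

**Lemma 10 (Gathering).** *Let $p$ be a local minimizer, let $Q$ be a ball in rescaled coordinates, and put $D=[-1,1]^d$. There is $C$ such that, for all small $r$, almost every $u\in D$ can be assigned a path from $u$ into $Q$ with the following properties.*

*(a) The paths stay in $B(0,C)$, and Lebesgue measure on $D$ generates a load of density at most $C$.*

*(b) For every $j\ge1$, the points whose paths have more than $Cj$ steps have measure at most $2^{d-j}$.*

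*(c) Each step is a local diffeomorphism where it is applied.*

*The same holds for paths from $Q$ to $u$.*

*Proof.* Put $\Gamma=2\cdot4^d$. For every nonempty $S\subset\{1,\dots,d\}$, Lemma 9 gives a word $\Phi_S$ whose linear limit multiplies the coordinates in $S$ by $\Gamma$ and the others by $1/2$.

At $u\in D$, let $S(u)=\{i:|u_i|<1/(2\Gamma)\}$. Apply $\Phi_{S(u)}$, and repeat as long as $S(u)\ne\emptyset$. The linear image of $u$ lies in $[-1/2,1/2]^d$, so the true image lies in $D$ for small $r$.

There are fewer than $2^d$ words. Each is injective on $D$, with Jacobian at least $\Gamma2^{-d}$. One round therefore multiplies the supremum of a density by at most $4^d/\Gamma=1/2$. The mass that completes $j$ rounds has density at most $2^{-j}$ and total size at most $2^{d-j}$. Almost every point thus reaches the compact set
$$D'=\{u:1/(2\Gamma)\le|u_i|\le1\text{ for all }i\}.$$

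Choose $v\in Q$ with nonzero coordinates. For each $u\in D'$, Lemma 9 gives a word with $q(H)u=v$. For small $r$, this word maps a fixed neighborhood of $u$ into $Q$. Finitely many such neighborhoods cover $D'$. We finish with the word of the first neighborhood that contains the current point.

The densities at the ends of rounds are summable. The remaining points of the paths are images under finitely many injective prefixes, whose Jacobians are bounded away from zero. This proves (a)–(c).

For paths from $Q$ to $u$, run the same construction backward in time. Replace each word by the inverse branch of a word with reciprocal values at the eigenvalues, which Lemma 9 provides. The linear limits are unchanged, so the same estimates apply. ∎

**Lemma 11 (Joining).** *At $p=\theta^*$ there are balls $Q,Q'$, a bounded open box $J\subset(0,\infty)^d$ and a constant $C$ such that the following holds for all small $r$.*

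*For each $x\in Q$, the endpoint after $d$ steps from $x$ is a diffeomorphic function of $\eta\in J$, and its range contains $Q'$. If $(x,y)\in Q\times Q'$ is random with density at most $b$, let $x=u_0,\dots,u_d=y$ be the resulting path. Then every $(u_j,\eta)$ has density at most $Cb$, and $0<\|u_j\|\le C$.*

*Proof.* Let $x^\circ=(1,\dots,1)$. In the linear limit, the endpoint from $x^\circ$ is the map $G$ of Lemma 9. Choose $\eta^\circ$ near $(1/\lambda_j)_j$ so that $DG(\eta^\circ)$ and all the matrices $I-\eta_j^\circ H$ are invertible.

At $(x^\circ,\eta^\circ)$, the limiting maps
$$(x,\eta)\mapsto(x,u_d),\qquad(x,\eta)\mapsto(u_j,\eta)\quad(0\le j\le d)$$
have invertible derivatives, and every $u_j$ is nonzero. The inverse function theorem is stable under small $C^1$ perturbations. Hence, on a fixed product neighborhood and for all small $r$, these maps are diffeomorphisms with absolute Jacobians bounded above and below. The image of the first contains a fixed product $Q\times Q'$. The density bounds follow by a change of variables. ∎

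### B.2 Load Estimates

Set $r=r_0\beta^{-1/2}$. The constant $r_0$ is chosen so small that the balls $B(p,r)$, $p\in\mathcal C$, are disjoint and the finitely many approximations used in this appendix hold for all $r\le r_0$. By smoothness and (4), for $u$ in a fixed bounded set,
$$\pi_\beta(p+ru)\asymp\pi_\beta(p),\qquad r^d\pi_\beta(\theta^*)\asymp1.\tag{6}$$
In particular, the paths of Lemma 10 turn a measure bounded by $\pi_\beta$ on $B(p,r)$ into a load bounded by $C\pi_\beta$.

**Lemma 12 (Descent).** *Start from $\pi_\beta$ and apply $\varphi$ until the parameter lies in $\bigcup_{p\in\mathcal C}B(p,r)$. The load is at most $C\pi_\beta$.*

*Proof.* By injectivity of $\varphi$ and (5), the mass that completes $k$ steps has density at $\theta_k$ at most
$$\pi_\beta(\theta_k)\prod_{j<k}2^d\exp\left(-\frac{\beta\|\nabla L(\theta_j)\|^2}{4c_1}\right).$$
Call a step *slow* if its factor exceeds $1/2$. By (4), a slow step starts within $C\beta^{-1/2}$ of $\mathcal C$, where the loss is within $C/\beta$ of a critical value.

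Every step starts outside the balls, so it decreases the loss by at least $cr_0^2/\beta$. There are finitely many critical values. Hence a path has at most $N_0$ slow steps, with $N_0$ independent of $\beta$. The product is at most $2^{(d+1)N_0}2^{-k}$, and we sum over $k$. ∎

**Lemma 13 (Leaving a critical point).** *Let $p\in\mathcal C\setminus\{\theta^*\}$. Almost every point of $B(p,r)$ can be assigned a path ending in $\{L<L(p)-c_1r^2\}$, so that the restriction of $\pi_\beta$ to $B(p,r)$ generates a load at most $C\pi_\beta$.*

*Proof.* Suppose first that $H$ has a negative eigenvalue. Split $u=(u_+,u_-)$ according to the signs of the eigenvalues. Choose $R\ge1$ such that $\frac12u^\top Hu\le-2c_1$ whenever $\|u_+\|\le1$ and $\|u_-\|\ge R$.

Lemma 9 gives a word with $q=1/2$ at the positive eigenvalues and $q\ge2^{d+1}$ at the negative ones. If there are no positive eigenvalues, one long step suffices. Apply this word while the point lies in $\{\|u_+\|\le1,\ \|u_-\|\le R\}$.

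For small $r$, the word is injective on this set, preserves the condition $\|u_+\|\le1$, and has Jacobian at least two. The bound on the density halves in each round. Thus almost every point exits, and (6) bounds the load as in Lemma 10. Exit points lie in a bounded set and have $\|u_-\|>R$. Taylor's formula gives the required loss bound.

Now suppose that $p$ is a local minimizer, so $L(p)>L^*$. As a function of $u$,
$$\varphi_{1/r}(p+ru)\longrightarrow p-Hu\qquad(r\to0)\tag{7}$$
in $C^1$ on bounded sets. Choose a small ball $Q$ around $H^{-1}(p-\theta^*)$, such that $L(p-Hu)<(L(p)+L^*)/2$ on its closure.

Use Lemma 10 to enter $Q$, and then take one step with learning rate $1/r$. For small $r$, the new loss is below $L(p)-c_1r^2$. The last step is injective on $Q$, and its absolute Jacobian in the original coordinates is $r^{-d}(\det H+o(1))\ge1$. The density at a landing point $y$ is therefore at most $C\pi_\beta(p)\le C\pi_\beta(y)$. ∎

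**Lemma 14 (Final step).** *There is a random one-step path whose endpoint has law $\pi_\beta$, and whose initial point lies in $B(\theta^*,r)$ with density at most $C\pi_\beta$.*

*Proof.* Let $\lambda_1$ be the least Hessian eigenvalue at $\theta^*$. For small $r$, we have $\nabla^2L\succeq(\lambda_1/2)I$ on $B(\theta^*,r)$. For $j\ge0$, put $\eta^{(j)}=2^{j+2}/\lambda_1$. On this ball,
$$-D\varphi_{\eta^{(j)}}\succeq2^jI.$$
Hence $\varphi_{\eta^{(j)}}$ is a diffeomorphism of the ball onto its image, and it expands distances by at least $2^j$. It fixes $\theta^*$, so its image contains $B(\theta^*,2^jr)$.

Draw $y\sim\pi_\beta$, and take the least $j$ with $y\in B(\theta^*,2^jr)$. Start the path at the preimage of $y$ under $\varphi_{\eta^{(j)}}$ in $B(\theta^*,r)$. This map has absolute Jacobian at most $C2^{jd}$. By (4), the initial density is at most
$$C\pi_\beta(\theta^*)\Big(1+\sum_{j\ge1}2^{jd}e^{-cr_0^24^{j-1}}\Big)\le C\pi_\beta(\theta^*).$$
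The claim follows from (6). ∎

### B.3 Assembling the Path

Let $Q,Q'$ be the balls of Lemma 11.

*First part.* Draw $\theta_0\sim\pi_\beta$ and descend as in Lemma 12. On reaching $B(p,r)$ with $p\ne\theta^*$, apply Lemma 13 and descend again.

On $B(p,r)$ we have $L\ge L(p)-c_1r^2/2$. Each use of Lemma 13 therefore ends below every loss value in the ball it leaves. The losses at the ends of successive stages do not increase, so no ball is used twice. We reach $B(\theta^*,r)$ after at most $|\mathcal C|$ descents, and Lemma 10 then takes us to a point $x\in Q$.

If a stage starts from a measure at most $C'\pi_\beta$, its load and terminal measure are at most $CC'\pi_\beta$. The number of stages is bounded, so the total load is at most $C\pi_\beta$.

*Last part.* Independently draw the step of Lemma 14. Precede it by the path of Lemma 10 that leads from a point $y\in Q'$ to its initial point. This part also has load at most $C\pi_\beta$.

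*Middle part.* The points $x$ and $y$ are independent. By (6), their rescaled densities are bounded uniformly in $\beta$. Join them using Lemma 11. That lemma and (6) bound the load by $C\pi_\beta$.

The concatenated path has independent Gibbs endpoints and load at most $M\pi_\beta$, with $M$ independent of $\beta$. ∎

## C Proof of Theorems 1 and 2

### C.1 Stationarity and Exponential Convergence

Let $P$ be the transition kernel of rule (3). Since $\mathbb E\tau\le M$, every bounded measurable $f$ satisfies
$$\int(Pf-f)\,d\pi_\beta=\frac1{2M}\mathbb E\sum_{k=1}^\tau\big(f(\theta_k)-f(\theta_{k-1})\big)=\frac{\mathbb Ef(\theta_\tau)-\mathbb Ef(\theta_0)}{2M}=0.$$
This proves Theorem 1(i).

A path that starts in $A$ and ends outside $A$ contains a step from $A$ to $A^c$. Independence of the endpoints gives
$$\int_AP(\theta,A^c)\,\pi_\beta(d\theta)\ge\frac{\pi_\beta(A)\pi_\beta(A^c)}{2M}.\tag{8}$$
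By stationarity, the reversible kernel $(P+P^*)/2$ has the same flow out of $A$. Theorem 16 shows that every mean-zero $f\in L^2(\pi_\beta)$ satisfies
$$\langle f,Pf\rangle\le\kappa\|f\|^2,\qquad\kappa=1-\frac1{32M^2}.$$

Rule (3) gives $\eta=0$ probability at least $1/2$. Hence $P=(I+T)/2$ for a Markov kernel $T$ that preserves $\pi_\beta$, and
$$\|Pf\|^2=\tfrac14\big(\|f\|^2+2\langle f,Tf\rangle+\|Tf\|^2\big)\le\langle f,Pf\rangle\le\kappa\|f\|^2.$$
The adjoint $P^*$ has the same norm on mean-zero functions. Since $d\mu_K/d\pi_\beta-1=(P^*)^K(d\mu_0/d\pi_\beta-1)$, this proves Theorem 1(ii).

### C.2 Deterministic Initial Points

**Lemma 15.** *Let $P$ be as above. Let $S$ be a Markov kernel with a positive stationary density $\pi$. Suppose that $S(\theta,\{\theta\})\ge1/2$ and $S(\theta,\cdot)\ge a(\theta)P(\theta,\cdot)$ for a positive function $a$. Then $\|S^K(\theta,\cdot)-\pi\|_{\rm TV}\to0$ for almost every $\theta$.*

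*Proof.* We first treat initial densities. If $Sf=f$ in $L^2(\pi)$, the mean squared increment of $f$ in stationarity is $2\langle f,(I-S)f\rangle=0$. Thus $f$ is unchanged along almost every transition of $S$, and hence of $P$. Applying (8) to the sets $\{f>t\}$ shows that $f$ is constant. It follows that the range of $I-S^*$ is dense in the mean-zero functions.

The operator $S^*$ is the average of the identity and a contraction. The parallelogram identity gives
$$\|(I-S^*)f\|^2\le\|f\|^2-\|S^*f\|^2.$$
Summing along the iterates shows that $(S^*)^K(I-S^*)f\to0$. Hence $(S^*)^Kf\to0$ for every mean-zero $f$. By approximation in $L^1$, every initial density converges to $\pi$ in total variation.

Next, let $\sigma_K(\theta,\cdot)$ be the singular part of $S^K(\theta,\cdot)$, and let $s_K(\theta)$ be its mass. Since $S$ preserves absolute continuity,
$$s_{K+N}(\theta)\le\int s_N(y)\,\sigma_K(\theta,dy).$$
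Thus $s_K$ decreases to a function $s$, and $s(\theta)\le\int s\,d\sigma_K(\theta,\cdot)$. In particular, $s\le Ss$. Stationarity forces $s=Ss$ almost everywhere, so $s$ equals a constant $\bar s$ almost everywhere.

For almost every $\theta$, no $S^K(\theta,\cdot)$ charges the null set $\{s\ne\bar s\}$. Hence $\bar s\le\bar s\,s_K(\theta)\to\bar s^2$, and $\bar s\in\{0,1\}$.

To exclude $\bar s=1$, consider the middle part of the path in Section B.3. Let $F_j$ be the joint law of the starting point and learning rate of its $j$-th step. Then $F_j\le F$, and $F_j$ has a density by Lemma 11. Start an auxiliary chain from the law of $x$, and use $F_j(\cdot\mid\theta)$ for its $j$-th learning rate. By induction, its $j$-th pair has law $F_j$.

For almost every initial point under the law of $x$, the $d$ learning rates of this chain have a joint density on $J$. By Lemma 11, its endpoint then has a density. The endpoint law is also absolutely continuous with respect to $S^d(x,\cdot)$, because $F_j\le F$ and $S\ge aP$. Thus $s_d<1$ on a set of positive measure, and $\bar s=0$.

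For almost every $\theta$, the singular mass therefore vanishes. Applying the first part of the proof to the absolutely continuous part of $S^K(\theta,\cdot)$ completes the argument. ∎

Taking $S=P$ proves Theorem 1(iii).

### C.3 Arbitrary Targets and Mini-Batches

For each batch $I$, (4) gives a large $\beta_I$ and a constant $b_I>0$ such that $\pi\ge b_I\pi_I$, where $\pi_I\propto e^{-\beta_IL_I}$. Let $P_I$ be the kernel constructed above for $L_I$ and $\beta_I$.

Put $a_I=b_I\pi_I/\pi\in(0,1]$. Use the learning rate of $P_I$ with probability $a_I(\theta)$, and use zero otherwise. The resulting kernel maps $\pi$ to
$$b_I\pi_IP_I+(\pi-b_I\pi_I)=\pi.$$
The average of these kernels over the batches also preserves $\pi$. It satisfies the conditions of Lemma 15 with $P=P_I$, for any batch of positive probability. This proves Theorem 2. ∎

## D Proof of Theorem 3

### D.1 Minorization

We compactify the state space by recording the direction. Let $\widehat X$ be the closure of
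$$\big\{(\theta,-\nabla L(\theta)/\|\nabla L(\theta)\|):\theta\in X\big\}.$$
A path from $(\theta,v)\in\widehat X$ first moves to $\theta+t_1v$, and then takes gradient steps of lengths $t_2,\dots,t_N$. All lengths are positive. Its *cost* is $\sum_k(L(\theta_k)-L(\theta_{k-1}))_+$.

Call the path *regular* if $\theta_1,\dots,\theta_N$ are non-critical points of $\{L<\bar L\}$ and the derivative of $\theta_N$ in $(t_1,\dots,t_N)$ has rank $d$. Replacing step lengths at non-critical points by learning rates is a triangular change of variables, so it preserves this rank.

Let $P_\beta$ be the kernel of Filtered GD. Suppose a regular path from $z\in\widehat X$ to $y$ has cost below $\varepsilon$. Then there are neighborhoods $U$ of $z$ and $O$ of $y$ such that
$$P_\beta^N(\theta,\cdot)\ge ce^{-\varepsilon\beta}\,\mathrm{Leb}|_O\tag{9}$$
for all $\beta$ and all $\theta\in X$ represented in $U$.

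Indeed, the proposed lengths have a positive continuous density. Nearby paths stay below the ceiling and have cost below $\varepsilon$, so all their steps are accepted with probability at least $e^{-\varepsilon\beta}$. Choose $d$ lengths for which the endpoint derivative is invertible. The inverse function theorem, with the other lengths and $z$ as parameters, gives (9).

**Claim A.** *Every $z\in\widehat X$ starts a regular path of arbitrarily small cost.*

If $z$ lies over a critical point, its loss is below $\bar L$, and a short first step reaches a non-critical point at small cost. We may therefore assume that the position is non-critical.

Iterate the descent step. The iterates are non-critical and converge to some $p\in\mathcal C$ with $L(p)<\bar L$. Put $A=I-\nabla^2L(p)/(2c_1)\succ0$. Then
$$\theta_{k+1}-p=A(\theta_k-p)+o(\|\theta_k-p\|).$$
The limit points of $(\theta_k-p)/\|\theta_k-p\|$ form a nonempty compact set, invariant under $u\mapsto Au/\|Au\|$. The iterates of this map converge to eigenvectors, so the set contains an eigenvector. Along a subsequence, the normalized negative gradient thus converges to a unit eigenvector $e$ of $\nabla^2L(p)$.

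By Assumption 3, choose a small $t$ for which $p+te$ is cyclic. Cyclic points form an open set. A step of length $t$ from a late iterate of the subsequence therefore reaches a cyclic point below the ceiling, at cost $O(t^2)$.

At this point, let $g$ and $H$ be the gradient and Hessian, and let $V$ be the range of the endpoint derivative. Appending a step with a small learning rate $\eta$ changes the range to
$$(I-\eta H)V+\mathbb Rg.$$
Its dimension increases unless $(I-\eta H)^{-1}g\in V$. If this inclusion holds for all small $\eta>0$, a power series expansion gives $H^kg\in V$ for all $k$, and so $V=\mathbb R^d$. Hence at most $d$ arbitrarily short steps make the path regular. They stay among cyclic points and decrease the loss. This proves Claim A.

In the next claim, $r$ is a free parameter, unrelated to $\beta$. Let $v$ be the center of the ball $Q'$ in Lemma 11.

**Claim B.** *Let $O\subset\{L<\bar L\}$ be nonempty and open, and let $\varepsilon>0$. For every sufficiently small $r$, some non-critical point of $O$ has a regular path to $\theta^*+rv$ with cost below $\varepsilon$.*

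By Theorem 17, $O$ contains a closed ball $O'$ that $\varphi$ attracts to a local minimizer $p$. The convergence on $O'$ is uniform and geometric. Thus $\varphi^k(O')\subset B(p,r)$ for some $k=O(\log(1/r))$. By (5), this image has volume at least $r^C$ for small $r$.

By Lemma 10(b), a subset of positive measure reaches any prescribed rescaled ball in $O(\log(1/r))$ further steps. These steps stay within distance $O(r)$ of $p$, so their total cost is $O(r^2\log(1/r))$. Almost all these paths avoid $\mathcal C$, because their load has a density.

If $p=\theta^*$, take the prescribed ball to be $Q$ and append the $d$ steps of Lemma 11 that lead to $v$. This gives the required regular path.

If $p\ne\theta^*$, first carry out the construction at a fixed small scale. Choose the prescribed ball so that the step (7) lands in a small neighborhood of $\theta^*$ contained in its basin. The cost can be made less than $\varepsilon/2$. With the learning rates of one such path held fixed, the endpoint map is a local diffeomorphism. We therefore reach every point of an open subset of the basin at this cost, and the previous case applies. This proves Claim B.

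By Claim A, (9) and compactness of $\widehat X$, there are finitely many open sets $O_i\subset\{L<\bar L\}$ such that every initial point satisfies (9) for one of them. Apply Claim B to each $O_i$ with a common $r$. By (9), an open subset of each $O_i$ then has a transition density bounded below on a common neighborhood of $\theta^*+rv$.

A proposed length greater than $\mathrm{diam}(X)$ is always rejected. Thus the chain stays in place with probability at least $c$, and we can make all the numbers of steps equal. We obtain an integer $N$ and a probability measure $\nu$, both independent of $\beta$, such that
$$P_\beta^N(\theta,\cdot)\ge ce^{-2\varepsilon\beta}\nu\qquad(\theta\in X).$$
We may assume $c\le1/2$. Since $\varepsilon$ is arbitrary, Theorem 18 gives the unique stationary distribution and part (i).

### D.2 Concentration

It suffices to take $\delta$ so small that $L^*+\delta<\bar L$ and the band $\{L^*+\delta/2\le L\le L^*+\delta\}$ contains no critical point. By compactness, there is $\gamma\in(0,1)$ such that a step from this band decreases the loss by at least $\gamma$ with probability at least $\gamma$.

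Put $a=\gamma/2$ and $V=\exp(a\beta(L-L^*-\delta/2))$. A proposal that increases the loss by $\Delta$ multiplies $V$, in expectation, by at most
$$1+e^{-\beta\Delta}(e^{a\beta\Delta}-1)\le1+a.$$
For large $\beta$, we therefore have on the band
$$P_\beta V\le\big(\gamma e^{-a\beta\gamma}+(1-\gamma)(1+a)\big)V\le V.$$
Below the band, $V\le1$, so $P_\beta V\le V+1$.

Start below the band, and let $\sigma$ be the first time at which $L>L^*+\delta$. Then $\mathbb EV(\theta_{K\wedge\sigma})\le K+1$, so
$$\mathbb P(\sigma\le K)\le(K+1)e^{-a\beta\delta/2}.$$
Take $\varepsilon=a\delta/8$ and $K=\lceil e^{2\varepsilon\beta}\rceil$. By part (i),
$$\nu_\beta(L>L^*+\delta)\le3e^{-2\varepsilon\beta}+2\exp(-c_\varepsilon e^{\varepsilon\beta}).$$
This proves (ii), after enlarging $C_\delta$ to cover bounded $\beta$. The bound on the expected loss follows from $L\le\bar L$ on $X$. ∎

## E Proof of Theorem 5

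Write $\mathcal J(A)=\int_AP(\theta,A^c)\,\pi_\beta(d\theta)$. The constant $\kappa(\rho_\beta)$ is the squared norm of $P$ on mean-zero functions. For $f=\mathbb 1_A-\pi_\beta(A)$, we have $\langle f,Pf\rangle=\|f\|^2-\mathcal J(A)$. Hence
$$1-\kappa(\rho_\beta)\le\frac{2\mathcal J(A)}{\pi_\beta(A)\pi_\beta(A^c)}.\tag{10}$$

**(i)** Use eigen-coordinates $x_1,\dots,x_d$ centered at the minimizer, with $\lambda_1=\lambda_2$. Each step multiplies $(x_1,x_2)$ by a common factor. In stationarity this factor is almost surely nonzero, since $\pi_\beta$ has a density. Thus $A=\{|x_1|>|x_2|\}$ has measure $1/2$ and $\mathcal J(A)=0$.

**(ii)** Let $A$ be a ball around $p$ on whose closure $L-L(p)\ge c\|\theta-p\|^2$. Fix $s>0$. By stationarity, transitions into $\{L>L(p)+s\}$ contribute at most
$$\pi_\beta(L>L(p)+s)\le C\beta^{d/2}e^{-(\beta-1)s}\pi_\beta(A)$$
to $\mathcal J(A)$. Any other transition out of $A$ requires the negative gradient ray to meet the compact set $W_s=\{L\le L(p)+s\}\setminus A$.

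Under $\pi_\beta(\cdot\mid A)$, Laplace's method gives
$$(\theta,\sqrt\beta\,\nabla L(\theta))\Rightarrow(p,g),\qquad g\sim\mathcal N(0,\nabla^2L(p)).$$
The pairs $(\theta,g)$ for which $g=0$ or the ray $\{\theta-tg:t\ge0\}$ meets $W_s$ form a closed set. The portmanteau theorem therefore gives
$$\limsup_{\beta\to\infty}\frac{\mathcal J(A)}{\pi_\beta(A)}\le\mathbb P\big(\{p-tg:t\ge0\}\cap W_s\ne\emptyset\big).$$
By compactness, the right side decreases to $\omega(p)$ as $s\downarrow0$.

If $p$ is not global, then $\pi_\beta(A^c)\to1$, and (10) proves the first assertion. If $p$ is one of several nondegenerate global minimizers, then $\pi_\beta(A^c)$ stays bounded away from zero. In that case $W_0$ is finite, so $\omega(p)=0$ for $d\ge2$. This proves the second assertion.

**(iii)** Let $Y_1$ and $Y_2$ be the sums of $\beta\lambda_ix_i^2$ over the eigenvalues in $[1,2]$ and $[4,5]$, respectively. Under $\pi_\beta$, each is chi-squared with $d/2$ degrees of freedom. Call a point *typical* if both lie in $[0.7d/2,\,1.3d/2]$. The standard bound
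$$\mathbb P(|\chi_m^2/m-1|\ge t)\le2e^{-mt^2/8}\qquad(0<t<1)$$
shows that the atypical points have measure at most $4e^{-d/200}$.

A step can increase the loss only if $\eta>2/5$. If $2/5<\eta\le4/5$, it multiplies $Y_1$ by at most $0.36$. If $\eta>4/5$, it multiplies $Y_2$ by at least $4.84$. In either case, its two endpoints cannot both be typical.

In stationarity, the loss therefore increases with probability at most $8e^{-d/200}$. Apply (10) to the sublevel set of $L$ that has Gibbs measure $1/2$. ∎

## F Explicit Citation of the Existing Theorems

**Theorem 16 (Lawler & Sokal, 1988).** *Let $S$ be a Markov kernel reversible with respect to a probability measure $\pi$. If $\int_AS(\theta,A^c)\,\pi(d\theta)\ge k\,\pi(A)\pi(A^c)$ for all measurable $A$, then*
$$\langle f,(I-S)f\rangle\ge\frac{k^2}8\mathrm{Var}_\pi(f)\qquad(f\in L^2(\pi)).$$

**Theorem 17 (Lee et al., 2016).** *Let $L$ be $C^2$ with $c_1$-Lipschitz gradient, and let $0<\eta<1/c_1$. If the Hessian at a critical point $p$ has a negative eigenvalue, then the set of initial points whose $\varphi_\eta$-orbit converges to $p$ has Lebesgue measure zero.*

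**Theorem 18 (Doeblin; Meyn & Tweedie, 2009, Chapter 16).** *Suppose a Markov kernel satisfies $S^N(\theta,\cdot)\ge\alpha\nu$ for all $\theta$, where $\alpha>0$ and $\nu$ is a probability measure. Then it has a unique stationary distribution $\pi$, and*
$$\|S^K(\theta,\cdot)-\pi\|_{\rm TV}\le(1-\alpha)^{\lfloor K/N\rfloor}.$$
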